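\documentclass[reprint,aps,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{The best spectral gap under violation of detailed balance\\ is NP-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ichiki and Ohzeki showed that an antisymmetric perturbation of a reversible Markov process never decreases its spectral gap, and that the trace of the generator limits the increase. We ask whether the best attainable gap can be located between these two limits. For processes given explicitly on $N$ states, it is shown that approximating this gap within a factor $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. Even if all target probabilities agree up to a constant factor, it is NP-hard to tell whether the trace limit is attained exactly or is missed by a factor $N^{1-\epsilon}$. For unrestricted targets, it is NP-hard to tell whether the trace limit is nearly attained or no perturbation gains more than a factor $9$, although the two limits are a factor $N^{1-\epsilon}$ apart.
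\end{abstract}

\maketitle

A Markov chain Monte Carlo method must preserve its target distribution, but it need not obey the detailed balance condition (DBC). Several algorithms gain speed from this freedom~\cite{DHN,SuwaTodo,Turitsyn}. Ichiki and Ohzeki~\cite{IO} gave a general explanation. They wrote the suitably normalized generator as $W=S+\Gamma$, with $S$ symmetric and $\Gamma$ antisymmetric, and proved that the spectral gap of $W$ is at least that of $S$. They also observed that the gap of an $N$-state process is at most $|{\rm tr}\,S|/(N-1)$, a value reached when all nonzero eigenvalues coincide. They left open how $\Gamma$ should be chosen.

Two neighboring problems suggest that a good choice might be easy to find. For diffusions with a Gaussian target, the optimal gap always equals the analogous trace limit~\cite{Hwang}, and an optimal perturbation can be constructed explicitly~\cite{Lelievre}. Under DBC, the fastest chain on a given graph is found by semidefinite programming~\cite{Boyd}. For jump processes without DBC, upper bounds on the gap are known in terms of conductance~\cite{MS} and entropy production~\cite{Kolchinsky}. On the side of hardness, stability questions for interval matrices and bounded feedback are NP-hard~\cite{Nemirovskii,Blondel}, and minimizing mean passage times over chains on a graph contains the Hamiltonian cycle problem~\cite{Kirkland,Franssen}. Those results do not fix the symmetric part of a Markov generator, and we know of no earlier hardness result for the choice of $\Gamma$.

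In this paper, we show that the optimal gap cannot be estimated efficiently even within a nearly linear factor, unless ${\rm P}={\rm NP}$. The process is given as an explicit table, so the difficulty does not come from an exponentially large state space. The construction borrows two known effects. One is the sensitivity of the spectrum of a biased walk to its boundary conditions~\cite{Hatano}. The other is that restarting at a constant rate can make all nontrivial eigenvalues coincide, as in the winning-streak chain~\cite{LPW}. Slowly mixing doubly stochastic matrices with such a spectrum were constructed by Mehta and Schulman~\cite{MS}.

We consider continuous-time processes on $N$ states with target $\pi_x\propto m_x$. A \emph{sampler} consists of rational masses $m_x>0$ and rational capacities $c(x,y)=c(y,x)\ge0$ for $x\ne y$, whose graph is connected. A flow $F\ge0$ is \emph{admissible} if
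\begin{align}
&F(x,y)+F(y,x)=c(x,y),\nonumber\\
&\sum_{y\ne x}F(x,y)=\sum_{y\ne x}F(y,x)=\frac12\sum_{y\ne x}c(x,y).\label{eq:adm}
\end{align}
Its generator $Q$ has rate $Q(x,y)=F(x,y)/m_x$ from $x$ to $y$ and zero row sums. The matrix of Ref.~\cite{IO} is $W_{yx}=(m_x/m_y)^{1/2}Q(x,y)$, which has the same eigenvalues. The sampler fixes $S$. Admissible flows correspond exactly to those $\Gamma$ that preserve $\pi$ and keep all rates nonnegative, and $F=c/2$ corresponds to $\Gamma=0$. We do not assume that $W$ is diagonalizable.

Order the eigenvalues by decreasing real part and put $g(\Gamma)=-{\rm Re}\,\lambda_2^W$. Let $g_*$ be the maximum of $g(\Gamma)$ over admissible $\Gamma$. The two limits of Ref.~\cite{IO} read
\begin{equation}
g_0\equiv-\lambda_2^S\ \le\ g_*\ \le\ g_{\rm tr}\equiv-\frac{{\rm tr}\,S}{N-1}.\label{eq:limits}
\end{equation}

Our main claims are the following, for each fixed $0<\epsilon<1$.

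(A) \emph{For samplers with $\max\pi_x/\min\pi_x\le2016$, it is NP-hard to distinguish the case in which some admissible $\Gamma$ makes every nonzero eigenvalue equal to $-g_{\rm tr}$ from the case $g_*\le N^{-1+\epsilon}g_{\rm tr}$.}

(B) \emph{For samplers with unrestricted targets and $g_{\rm tr}\ge N^{1-\epsilon}g_0$, it is NP-hard to distinguish the case $g_*\ge(1-\epsilon)g_{\rm tr}$ from the case $g_*\le9g_0$.}

Both are proved by reduction from the following problem. A \emph{formula} has $k$ clauses, each a set of three distinct Boolean variables, and each variable occurs in four clauses. A \emph{solution} is an assignment under which no clause has three equal values. Deciding whether a solution exists is NP-complete~\cite{DD}. We may assume that $k$ is large. Below, $C$ denotes absolute constants that may change from line to line.

The proof has three steps. (I) We build a sampler for which any solution yields a $\Gamma$ attaining the trace limit. (II) We show that, for this sampler, any $\Gamma$ with $g(\Gamma)>N^{-1+\epsilon}g_{\rm tr}$ yields a solution. These two propositions give (A). (III) We prove the corresponding pair of statements for a second sampler, which gives (B).

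One identity is used throughout. By Eq.~(\ref{eq:adm}), every real function $\varphi$ satisfies
\begin{align}
{\cal E}(\varphi)&\equiv-\sum_xm_x\varphi(x)(Q\varphi)(x)\nonumber\\
&=\frac12\sum_{\{x,y\}}c(x,y)[\varphi(x)-\varphi(y)]^2.\label{eq:energy}
\end{align}
Write $Q_Z$ for the principal submatrix on a set $Z$. If each $x\in Z$ has total capacity at least $2\alpha m_x$ to states outside $Z$, Eq.~(\ref{eq:energy}) shows that all eigenvalues of $Q_Z$ have real part at most $-\alpha$.

We begin with a network $G$ common to both samplers, and a lemma about it. Each variable $i$ has two \emph{items} $i^+$ and $i^-$, and each clause has one private item. A clause $j$ with variables $i_1,i_2,i_3$ gives weight $2$ to its private item, and weights
\begin{equation}
w_j(i_l^-)=2\cdot5^l,\qquad w_j(i_l^+)=2\cdot5^l+2
\end{equation}
for $l=1,2,3$. These seven items form a set $I_j$ of total weight $628$, and $w_j=0$ on other items. Call a subset of $I_j$ a \emph{half} if its weight is $314$. Since $157=5^3+5^2+5+2$, uniqueness of base-five expansions describes the halves. They are the sets containing exactly one item of each pair $i_l^\pm$, and exactly two among $i_1^+,i_2^+,i_3^+$ and the private item. Thus halves correspond to the assignments of $i_1,i_2,i_3$ that are not all equal.

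The states of $G$ are the items, two \emph{ports} $a_j,b_j$ for each clause, and a \emph{line} of $n$ states $x_{j,1},\dots,x_{j,n}$ for each clause. An item has mass $m_u=2\sum_jw_j(u)\le2016$, a port has mass $315$, and a line state has mass $1$. The network is attached to a \emph{root} $o$, with capacities
\begin{equation}
c(o,u)=m_u,\qquad c(u,a_j)=c(u,b_j)=w_j(u),
\end{equation}
and capacity $1$ on every edge of each cycle
\begin{equation}
o,\ a_j,\ x_{j,1},\dots,x_{j,n},\ b_j,\ o.\label{eq:cycle}
\end{equation}
By Eq.~(\ref{eq:adm}), every state of $G$ has exit rate $1$.

A solution gives a set of items that meets each $I_j$ in a half. Call these items sources and the others sinks. Let every edge carry its full capacity in one direction: from the root to sources, from sources to ports, from ports to sinks, from sinks to the root, and along (\ref{eq:cycle}) in the order written. Each port then receives and emits $314+1$, so this \emph{solution flow} is balanced. It has no directed cycle that avoids the root.

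The lemma is a converse. Take any admissible flow. In each clause, name one port the start $s_j$ and the other the end $e_j$, in any way. Write $j\Rightarrow j'$ if some item $u$ satisfies
\begin{equation}
F(e_j,u)\ge\tfrac18,\qquad F(u,s_{j'})\ge\tfrac18.\label{eq:leak}
\end{equation}
A \emph{leak} is a cycle $j\Rightarrow j$ or $j\Rightarrow j'\Rightarrow j$. \emph{If there is no leak, a solution can be read off from $F$ in polynomial time.}

To prove this, put
\begin{align*}
A_j&=\{u\in I_j:F(e_j,u)<1/8\},\\
B_j&=\{u\in I_j:F(u,s_j)<1/8\}.
\end{align*}
Since $j\Rightarrow j$ fails, $A_j\cup B_j=I_j$. The inflow to $e_j$ equals $315$ and is at least $w_j(A_j)-7/8$. All weights are even, so $w_j(A_j)\le314$. The outflow from $s_j$ likewise gives $w_j(B_j)\le314$. Hence $A_j$ and $B_j$ are complementary halves. In particular, $F(u,s_j)\ge1/8$ on $A_j$ and $F(e_j,u)\ge1/8$ on $B_j$. Suppose that $A_j$ and $A_{j'}$ give different values to a common variable. One of its items then lies in $B_j\cap A_{j'}$ and the other in $B_{j'}\cap A_j$, which is a leak. The halves $A_j$ therefore define one assignment, and it is a solution.

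We now prove proposition (I). The task is to add states, without knowing a solution, so that every solution flow has a fully degenerate spectrum.

Let $G'$ be built like $G$, except that each clause has just one source and one sink of its own, both of weight $314$ and mass $628$. Give it the flow described above. In $G'$, and in $G$ with any solution flow, a total flow $629k$ enters. Each port receives $314$ through sources, and each $a_j$ receives $1$ directly. A fraction $314/315$ of the flow at a port goes to sinks and then leaves, while the rest follows (\ref{eq:cycle}). Let $h_t$ be the amount of entering flow that visits at least $t$ states before leaving. It follows that $h_t$ is the same in both networks, and so can be computed from $G'$. We have $0\le h_t\le629k$, and $h_t=0$ for $t>L\equiv n+4$. The total mass of either network is $\sum_th_t$.

Next introduce a chain $T$ of states $d_1,\dots,d_L$, each of mass $K=100\cdot629k$. With $r=1-2/L$, a flow $rK$ goes from $d_i$ to $d_{i+1}$. The flow entering from outside is $K$ at $d_1$ and $(1-r)K$ at each other state. The flow leaving is $K$ at $d_L$ and $(1-r)K$ at each other state. The amount of flow for which $d_i$ is the $t$-th state visited is $Kr^{t-1}$ if $i=t$, is $K(1-r)r^{t-1}$ if $i>t$, and is zero otherwise. Define $\eta_L,\dots,\eta_1$ successively by
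\begin{equation}
Kr^{t-1}\Big[\eta_t+(1-r)\sum_{i>t}\eta_i\Big]=h_t.\label{eq:eta}
\end{equation}

These numbers are small. Since $r^{1-L}\le8$, the number $\xi_t=h_tr^{1-t}/K$ lies in $[0,0.08]$. The sums $\sigma_t=(1-r)\sum_{i>t}\eta_i$ satisfy $\sigma_L=0$ and $\sigma_{t-1}=r\sigma_t+(1-r)\xi_t$, so they lie in the same interval. Thus $|\eta_t|=|\xi_t-\sigma_t|\le0.08$.

Let $T'$ be a copy of $T$, with states $d_i'$. The two \emph{blocks} $G\cup T$ and $G'\cup T'$ have the same integer mass $\mu\ge KL$ and the same total entering flow $\Phi\le3.01K$. Give the root mass $2\mu$ and put $\theta=\Phi/(2\mu)$. Then
\begin{equation}
0<\theta(1+\eta_i)\le\frac5{3L}=1-r-\frac1{3L}.\label{eq:room}
\end{equation}
The root supplies the flow entering the first block. Of the flow leaving each $d_i$ and each $d'_i$, the amount $\theta(1+\eta_i)K$ is \emph{restarted}: it is sent into the second block, in proportion to the entering flows of that block. Equation~(\ref{eq:room}) shows that this amount is available. All other flow leaving either block goes to the root.

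Summing Eq.~(\ref{eq:eta}) over $t$ gives $K\sum_i\eta_i=\sum_th_t$. Each block therefore restarts $\theta\mu=\Phi/2$, so the second block and the root each receive $\Phi$, and the flow is balanced. Add a loop of flow $2\mu-\Phi$ at the root, and keep the loops created by restarting at the $d'_i$. Then $P(x,y)=F(x,y)/m_x$ is a stochastic matrix and $Q=P-I$. The capacities touching $G$ were fixed in advance, and all others are sums $F(x,y)+F(y,x)$ of flows that do not depend on the solution. The sampler is thus defined, in time polynomial in $k$ and $n$, whether or not a solution exists.

For a solution flow we compute the spectrum of $P$. Let $M_t$ be the probability that a walker entering a block visits at least $t$ states before it is restarted or reaches the root. This is the same for both blocks. By Eq.~(\ref{eq:eta}), the probability of being restarted from the $t$-th state visited is exactly $\theta M_t$. Put $M(z)=\sum_{t\ge1}M_tz^t$. Let $X(z)$ and $Y(z)$ be the generating functions of the number of states visited, on passages that end by a restart and at the root, respectively. Then
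\begin{equation}
X=\theta M,\qquad X+Y=1-\frac{1-z}{z}M.\label{eq:XY}
\end{equation}

Write $P=P_0+\rho_1\nu_1^{\rm T}+\rho_2\nu_2^{\rm T}$. Here $\nu_1,\nu_2$ are the entrance distributions of the blocks, $\rho_1$ equals $\theta$ at the root and vanishes elsewhere, and $\rho_2$ lists the restart probabilities. The remainder $P_0$ is triangular in a suitable order, and its only nonzero diagonal entry is $1-\theta$ at the root. The $2\times2$ matrix with entries $z\nu_a^{\rm T}(I-zP_0)^{-1}\rho_b$ has both rows equal to
\[
\Big(\frac{\theta zY}{1-(1-\theta)z},\ X\Big).
\]
The determinant formula for a rank-two perturbation and Eq.~(\ref{eq:XY}) now give
\begin{align}
\det(I-zP)&=[1-(1-\theta)z](1-X)-\theta zY\nonumber\\
&=(1-z)(1-X)+\theta z(1-X-Y)\nonumber\\
&=1-z.\label{eq:det}
\end{align}

Finally, split the root and every state of $T\cup T'$ into states of mass $1$, dividing each flow, loops included, equally among the pairs of copies. This replaces $P$ by $UPV$ with $VU=I$, so it changes neither the trace nor the nonzero eigenvalues. From now on $P$ and $Q$ refer to the split sampler. Its masses lie in $[1,2016]$, and
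\begin{equation}
kn\le N\le4\mu\le Ckn.
\end{equation}
The loops contribute $1-\theta$ to ${\rm tr}\,P$ at the root and $\theta M_1=\theta$ on $T'$. Hence $g_{\rm tr}=1$ for every formula. If a solution exists, Eq.~(\ref{eq:det}) shows that all nonzero eigenvalues of $Q$ equal $-1$. This proves (I).

We turn to proposition (II). Take $n=k^p$ with a fixed integer $p\ge25$, so large that $8\ln N/n\le N^{-1+\epsilon}$ for large $k$. Consider any admissible flow on the split sampler. It may differ from the flow above on every edge, including those outside $G$. Assume that $g(\Gamma)\ge8\ln N/n$. The function $\tau(t)={\rm tr}\,e^{tQ}$ satisfies $|\tau(t)-1|\le Ne^{-g(\Gamma)t}$, and hence
\begin{equation}
\tau(t)\le2\quad(t\ge n/2),\qquad\int_n^\infty|\tau(t)-1|\,dt\le1.\label{eq:tau}
\end{equation}
For a set $Z$ put $\tau_Z(t)={\rm tr}\,e^{tQ_Z}$. This is a sum of probabilities of returning without leaving $Z$, so it is nonnegative and increases with $Z$.

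By Eq.~(\ref{eq:adm}), the forward flow is the same on all $n+1$ edges between the two ports of a clause, in $G$ or in $G'$. Orient each line so that this flow is $(1+v)/2$ with $v\ge0$. The orientation defines the start and the end, and we number the line from its start. The walk on the line has drift $v$. We show that no drift is very small, and then that no leak can occur.

The submatrix of $Q$ on a line has the eigenvalues
\begin{equation}
-1+\sqrt{1-v^2}\,\cos\frac{\pi i}{n+1},\qquad i=1,\dots,n.\label{eq:line}
\end{equation}
If $v^2\le1/n$, those with $i\le\sqrt n$ are at least $-6/n$. Then $\tau(n)\ge e^{-6}\lfloor\sqrt n\rfloor$, contrary to (\ref{eq:tau}). Thus every line has $v^2>1/n$, and its eigenvalues are at most $-1/(2n)$.

To improve the bound on $v$, fix one copy $o_1$ of the root. Let $D$ consist of all other states of the sampler, and let $H$ be the mean time needed to reach $o_1$ from $\pi$. Put $R_Z=(-Q_Z)^{-1}$ for $Z\subseteq D$, extended by zero outside $Z$. If $h(x,y)$ is the mean hitting time of $y$ from $x$, two standard identities, valid without DBC~\cite{AF}, are
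\begin{align*}
R_D(x,x)&=\pi_x[h(x,o_1)+h(o_1,x)],\\
\sum_x\pi_xh(o_1,x)&=\int_0^\infty(\tau-1)\,dt.
\end{align*}
Together they give
\begin{equation}
H=\int_0^\infty(\tau_D-\tau+1)\,dt.\label{eq:H}
\end{equation}

Let $Z$ consist of all line states and all states obtained from $T\cup T'$. The matrix $Q_Z$ has one diagonal block for each line and one for $T\cup T'$. By (\ref{eq:room}), each state of the latter has total capacity at least $1/(3L)$ to the copies of the root. Equations~(\ref{eq:energy}) and (\ref{eq:line}) therefore imply $\tau_Z(t)\le Ne^{-t/(6L)}$, whose integral beyond $t_1=18L\ln N$ is at most $1$. The integrand of (\ref{eq:H}) is at most $1$ on $[0,t_1]$. Using (\ref{eq:tau}) for later times, we obtain
\begin{equation}
H\le t_1+2+\sum_{x\in D}[R_D(x,x)-R_Z(x,x)].\label{eq:H2}
\end{equation}

By the Markov property at the first visit outside $Z$, each bracket is at most $\max_{y\in D\setminus Z}R_D(y,x)$. For the time-reversed process, marked by a star,
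\[
m_yR_D(y,x)=m_xR_D^*(x,y)\le m_xR_D^*(y,y)=m_xR_D(y,y).
\]
It remains to bound $R_D(y,y)/m_y$ for $y\in D\setminus Z$, which we do by the usual comparison with the symmetric network~\cite{DS}. The function $\varphi=R_D(\cdot,y)/m_y$ vanishes at $o_1$ and has ${\cal E}(\varphi)=\varphi(y)$. Any two of the $2\mu$ copies of the root are joined with capacity at least $1/(2\mu)$. The edges at $o_1$ thus show that the mean of $\varphi^2$ over these copies is at most $2{\cal E}(\varphi)$. Consequently $\varphi(x)^2\le C{\cal E}(\varphi)$ whenever $x$ has capacity at least $1/(2\mu)$ to every copy of the root other than itself. This covers all states outside $Z$ except the sources and the ports $a_j$ of $G'$. Each of those is joined to a covered state with capacity $314$. Hence $\varphi(y)^2\le C\varphi(y)$, that is, $R_D(y,y)/m_y\le C$.

The sum in (\ref{eq:H2}) is therefore at most $C\mu$, and $H\le Ckn\ln N$. On the other hand, start at position $i\in[n/4,n/2]$ of a line. The probability of leaving through its start is at most $[(1-v)/(1+v)]^i\le e^{-\sqrt n/2}\le1/4$. By optional stopping, the mean time to leave the line is at least $n/(4v)$. These starting points have total stationary probability at least $1/(Ck)$, so $H\ge n/(Ckv)$. Every line thus satisfies
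\begin{equation}
v\ge v_0\equiv\frac1{Ck^2\ln N}.\label{eq:v0}
\end{equation}
Since $p\ge25$, we have $v_0^3n^{1/4}\to\infty$.

Suppose now that there is a leak, and let $x$ be any state on its first line. Consider the following round trip from $x$. The walker reaches the end of the line before its start, jumps to the item in (\ref{eq:leak}), jumps to the next start, and steps into that line. If the leak involves two lines, it repeats these moves on the second. Back on the first line, it reaches $x$ before returning to the start. There are at most three legs along lines, and each succeeds with probability at least $2v/(1+v)\ge v_0$. There are at most six prescribed jumps, each of probability at least $1/C$. The trip is therefore completed with probability at least $v_0^3/C$.

Generate the legs by independent biased walks on $\mathbb Z$. Let $\Theta$ be the sum of their first-passage times and of the holding times at the ports and items. This variable is defined whether or not the trip succeeds, and on success it is the duration of the trip. A first-passage time over distance $d$ has mean $d/v$ and variance $d/v^3$. The total distance on each line is $n$. Thus $\Theta$ has a mean $t_0\ge n$ that does not depend on $x$, and a variance at most $2n/v_0^3+6$. By Chebyshev's inequality, the event $|\Theta-t_0|>n^{3/4}$ has probability at most $Cn^{-1/2}v_0^{-3}=o(v_0^3)$.

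With probability at least $v_0^3/C$, the walker is therefore at $x$ at some time within $n^{3/4}$ of $t_0$ and stays there for a unit of time. Summing over the $n$ choices of $x$ gives
\begin{equation}
\int_{t_0-n^{3/4}}^{t_0+n^{3/4}+1}\tau(t)\,dt\ge\frac{nv_0^3}C.
\end{equation}
By (\ref{eq:tau}), the left side is at most $4n^{3/4}+2$, which contradicts $v_0^3n^{1/4}\to\infty$. There is no leak, and the lemma supplies a solution. This proves (II), and with it claim (A).

For proposition (III) we use only $G$ and an unsplit root. Let $\ell=k^p$, $\kappa=\ell^{-2}$ and $n=\lceil2\ell^2\ln\ell\rceil$. Join every line state to the root with capacity $2\kappa$, which raises its exit rate to $1+\kappa$. The ports are unchanged, so the lemma still applies. Give the root mass $N^{4N}$, where $N\le Ckn$ is the number of states.

Equation~(\ref{eq:energy}) shows that the eigenvalues of $Q_G$ have real part at most $-\kappa$. For $\Gamma=0$, interlacing then gives $g_0\ge\kappa$. The indicator of a line has ${\cal E}=\kappa n+1$, so its Rayleigh quotient after centering gives $g_0\le2\kappa$. Also $1\le g_{\rm tr}\le1+2\kappa$. For a sufficiently large fixed $p$, it follows that $g_{\rm tr}/g_0\ge\ell^2/2\ge N^{1-\epsilon}$.

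Let $-\alpha$ be the Perron eigenvalue of $Q_G$, that is, its real eigenvalue of largest real part. Replacing the row of the root in $Q$ by zero gives a matrix $Q_0$ whose spectrum is that of $Q_G$ together with $0$. The eigenvalues of two $N\times N$ matrices can be paired with errors at most~\cite{Bhatia}
\[
4(\|Q\|+\|Q_0\|)^{1-1/N}\|Q-Q_0\|^{1/N}.
\]
Here both norms in the parentheses are at most $3\sqrt N$, and $\|Q-Q_0\|\le2016N^{1-4N}$. The errors are below $N^{-3}$, so the two zero eigenvalues are paired with each other. For every admissible flow,
\begin{equation}
|g(\Gamma)-\alpha|\le N^{-3}.\label{eq:alpha}
\end{equation}

If a solution exists, use its flow, and send $\kappa$ in each direction along every new edge. Then $Q_G$ is triangular and $\alpha=1$, so $g_*\ge(1-\epsilon)g_{\rm tr}$.

Conversely, suppose that $g(\Gamma)>9g_0$, so that $\alpha>8\kappa$. Let $f_0,\dots,f_n$ be the forward flows along a line, where $f_i$ goes from position $i$ to $i+1$ and the ports have positions $0$ and $n+1$. Equation~(\ref{eq:adm}) gives $|f_i-f_{i-1}|\le\kappa$. If $f_i-1/2$ takes both signs, there are $\ell$ consecutive line states whose connecting edges satisfy $|f_i-1/2|\le\ell\kappa=\sqrt\kappa$. Their submatrix is similar to a symmetric one with off-diagonal entries $\sqrt{f_i(1-f_i)}\ge\sqrt{1/4-\kappa}$. Monotonicity of the Perron eigenvalue gives, for large $\ell$,
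\begin{equation}
\alpha\le1+\kappa-\sqrt{1-4\kappa}\,\cos\frac\pi{\ell+1}\le8\kappa,
\end{equation}
a contradiction. Every line can therefore be oriented so that all $f_i\ge1/2$. This defines the starts and ends.

Suppose that there is a leak. On each of its lines, including the end, define a vector $\psi$ by
\begin{equation}
\psi_i=\begin{cases}\sin(\pi i/2\ell),&1\le i\le\ell,\\(1-\kappa)^{i-\ell},&\ell\le i\le n+1.\end{cases}
\end{equation}
On the starts of the leak put $\psi_s=\psi_1/630$, and on its items put $\psi_u=\psi_s/(8\cdot2016)$. Let $\psi$ vanish elsewhere. Then $Q_G\psi\ge0$ at these starts and items, by $f_0\ge1/2$ and (\ref{eq:leak}). The same holds at the ends, because $\psi_u\ge1/(C\ell)$ and $\psi_{n+1}\le C\ell^{-2}$. It also holds wherever $\psi$ vanishes.

On the lines of the leak we claim that
\begin{equation}
f_i\psi_{i+1}+(1-f_{i-1})\psi_{i-1}\ge(1-3\kappa)\psi_i,
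\end{equation}
even with $\psi_0$ replaced by $0$. For $i<\ell$ the vector is increasing and $f_i\ge1/2$, so the left side is at least
\[
\tfrac12(\psi_{i+1}+\psi_{i-1})-\kappa\psi_i=[\cos(\pi/2\ell)-\kappa]\psi_i.
\]
For $i\ge\ell$, both neighboring values are at least $(1-\pi^2\kappa/8)\psi_i$, and the two coefficients sum to at least $1-\kappa$. The claim follows in both cases. Hence $Q_G\psi\ge-4\kappa\psi$, and the Perron--Frobenius theorem gives $\alpha\le4\kappa$, again a contradiction. The lemma now supplies a solution. This proves (III) and claim (B).

As a concrete illustration, take the sampler of (III) for a solvable formula. Let $\Gamma$ come from a solution, and consider $\gamma\Gamma$ with an asymmetry parameter $0\le\gamma<1$. Put $f=(1+\gamma)/2$. A line, its ports and its private item form a directed cycle of $n+3$ states, whose rates have product $f^{n+2}(1-f)/315^2$. Keeping only this cycle in $Q_G$ and using (\ref{eq:alpha}), we find
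\begin{equation}
g(\gamma\Gamma)\le\kappa+\frac{1-\gamma}2+\frac1n\ln\frac{2\cdot315^2}{1-\gamma}+N^{-3}.
\end{equation}
For $\ell=300$ we have $n\approx1.03\times10^6$. The gap is within $N^{-3}$ of $1$ at $\gamma=1$, but it is below $4\times10^{-5}$ at $\gamma=1-10^{-6}$. This sensitivity is what turns one violated clause into a polynomial loss.

In summary, the interval (\ref{eq:limits}) cannot in general be narrowed to a factor below $N^{1-\epsilon}$ in polynomial time, unless ${\rm P}={\rm NP}$. Finding a good perturbation is also hard, because (II) and (III) recover a solution from it. Even with the promise that the trace limit is attainable, no polynomial-time algorithm always produces a gap above $N^{-1+\epsilon}g_{\rm tr}$, unless ${\rm P}={\rm NP}$.

Claim (A) also limits variational bounds. Suppose that every sampler had an upper bound on $g_*$ smaller than $N^{1-\epsilon}g_*$, certified by a test function, a cut, or any other witness of polynomial size that can be checked in polynomial time. Such witnesses would certify that a formula has no solution, and ${\rm NP}={\rm coNP}$ would follow. There is a discrete-time version as well. In the first case of (A), the chain $P$ constructed above is exactly stationary after $N$ steps. In the second, every admissible $P=I+Q$ has a nontrivial eigenvalue of modulus at least $1-N^{-1+\epsilon}$.

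Claim (B) is sharp in two senses. First, the trivial choice $\Gamma=0$ always achieves the fraction $g_0/g_{\rm tr}$ of the optimum. By (III), no polynomial-time method guarantees ten times this fraction on the samplers of (B), unless ${\rm P}={\rm NP}$. Second, let $\phi$ be the conductance, the minimum ratio of outflow to mass over sets of probability at most $1/2$. It does not depend on $\Gamma$, and Theorem~5 of Ref.~\cite{MS} gives $g_*\le30[N+\ln(1/\min\pi_x)]\phi$. The samplers constructed in (III) satisfy $\phi\le2g_0$ and $\min\pi_x\ge N^{-5N}$. On the class defined by these two conditions, $\Gamma=0$ is within a factor $O(N\ln N)$ of the optimum, so the exponent $1$ cannot be increased there.

Our proof does not decide whether a larger exponent is possible outside that class, or whether (A) holds for an exactly uniform target. It concerns the worst case and leaves room for efficient optimization in particular physical models. Finally, like Ref.~\cite{IO}, it measures speed by the asymptotic decay rate. Without DBC this rate can differ greatly from the inverse of a finite-time relaxation or mixing time~\cite{MS,EL}, and we make no claim about the complexity of optimizing those times.

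\end{document}
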